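# A Sharp Privacy Law for Solving Linear Equations to Finite Accuracy in Clustered Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Clusters of agents, each holding a block column of $A$ and a share of $b$, solve $Ax=b$ to mean error $\epsilon$ while an eavesdropper reads every inter-cluster link. We determine, to leading order as $\epsilon\to0$, how much the eavesdropper must learn about $A$. The system is square, nonsingular and of fixed size. The clusters have independent data with bounded, compactly supported densities, and they share no secret keys. If cluster $i$ holds $n_i$ columns, the least mutual information between $A$ and the messages is $(\sum_{i<j}n_in_j+o(1))\ln\ln(1/\epsilon)$. The possible divisions of a loss of this order among the clusters form an explicit polyhedron. The lower bound covers every randomized round-based protocol, with no limit on rounds, memory or message size and no continuity assumption. A noisy preconditioned Jacobi iteration attains it, even against colluding clusters. Sharp laws are also obtained for row partitions and for grids of equal square blocks.**

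## I. Introduction

Distributed algorithms for linear equations let agents find a solution without pooling their data. An agent may hold complete rows [2], or only a small block if aggregators coordinate the network [3]. Rai, Mou and Anderson [1] removed the aggregators. In their algorithm only an auxiliary state travels between clusters, and they note that this gives some privacy [1, Remark 3.2]. This raises a question about the architecture itself: how much of their data can the clusters keep off the links between them, using the best possible algorithm?

Earlier results do not answer it. An eavesdropper can reconstruct the local equations from the trajectories of two standard solvers [4]. Masking and noise have been proposed as remedies, in some cases with the help of private links [4], [5]. The obstructions to differential privacy in [6], [7] compare instances with different solutions. The information-theoretic benchmarks in [8], [9] likewise measure what the output reveals. In our setting the solution carries only finite information about $A$, so such a benchmark stays bounded as the accuracy improves. It is classical that interaction can force further disclosure [10], but we know of no earlier determination of its size for linear equations.

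We determine this size for nonsingular systems of fixed dimension, with independent data having bounded, compactly supported densities, and without shared keys. The results are as follows.

1) At mean error $\epsilon$, the least possible leakage about $A$ is $(\sum_{i<j}n_in_j+o(1))\ln\ln(1/\epsilon)$. It is therefore unbounded, yet exponentially smaller than the order $\ln(1/\epsilon)$ lost by transmitting the blocks to precision $\epsilon$.

2) The clusters can simultaneously limit their losses to $(\ell_i+o(1))\ln\ln(1/\epsilon)$ if and only if some $a\in\mathbb R^p$ satisfies $\ell_i\ge n_i\sum_{j\ne i}n_j\max\{0,\frac12+a_i-a_j\}$ for all $i$.

3) The same total holds for row partitions. If an $n\times n$ matrix is cut into equal square blocks, possibly scalars, and all links between agents are read, the coefficient is $n^2/2$.

Each total has the form $\frac d2\ln K$, where $d$ counts the relevant parameters and $K$ is the number of correct digits. This is also the leading term of the information in $K$ independent samples from a smooth $d$-parameter family [11]. In effect, every digit costs one noisy observation of the matrix.

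The main work is the lower bound. It borrows the preservation of independence under public discussion [12], the gradual revelation of a variable through Gaussian noise [13], and the use of characteristic functions in theorems of Darmois–Skitovich type [14]. The upper bound uses geometrically shrinking corrections in noise, as in feedback coding [15].

*Notations:* We write $\Lambda=\ln(1/\epsilon)$ and $t_+=\max\{t,0\}$. Euclidean and operator norms are $|\cdot|$, and vol is Lebesgue measure. Mutual information $\mathrm I$, entropy $\mathrm H$ and relative entropy $\mathrm{KL}$ are in nats. The subscript $-i$ collects all indices except $i$. Positive constants $C,c$ do not depend on $\epsilon$, which is taken sufficiently small. A random vector is *regular* if it has a bounded density with compact support.

## II. Problem Formulation

Consider a connected network of $p\ge2$ clusters. As in [1],

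$$A=[A_1\ \cdots\ A_p],\qquad b=\sum_{i=1}^p b_i,$$

and cluster $i$ holds $A_i\in\mathbb R^{n\times n_i}$ and $b_i\in\mathbb R^n$, where $n_i\ge1$ and $\sum_i n_i=n$. We assume that the pairs $(A_i,b_i)$ are independent and regular, and that $A$ is nonsingular throughout the product of their supports. Their law is fixed and public. Write $x^*=A^{-1}b=\mathrm{col}\{x_1^*,\dots,x_p^*\}$. The residuals $r_i=A_ix_i^*-b_i$ obey the conservation condition $\sum_i r_i=0$.

Communication inside a cluster is secret, so each cluster acts as one party. It knows $\omega_i$, which consists of its data and an independent random seed. In a *protocol* the parties take turns, possibly forever. Message $y_t$ is a Borel function of the sender's $\omega_i$ and of $y_1,\dots,y_{t-1}$, with values in any Polish space. The eavesdropper sees the transcript $\Pi=(y_t)_{t\ge1}$. Relaying a message reveals nothing further, so we may let every party hear every message.

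Cluster $i$ outputs a Borel function $\hat x_i$ of $(\omega_i,\Pi)$. The protocol is *$\epsilon$-accurate* if $\mathbb E|\hat x-x^*|\le\epsilon$. We seek two objects.

- Total leakage: the infimum $\mathcal I(\epsilon)$ of $\mathrm I(A;\Pi)$ over $\epsilon$-accurate protocols.
- Leakage region: the set of *achievable* $\ell\in\mathbb R^p$, meaning that some family of $\epsilon$-accurate protocols has $\mathrm I(A_i;\Pi)\le(\ell_i+o(1))\ln\Lambda$ for all $i$.

Each message conditions on a function of a single $\omega_i$. By induction and martingale convergence, the $\omega_i$ remain independent given any initial segment of $\Pi$, and given $\Pi$. In particular,

$$\mathrm I(A;\Pi)=\sum_i\mathrm I(A_i;\Pi).\tag{1}$$

We use three further elementary facts.

**(F1)** For probability measures $\nu,\pi$ and a Borel set $B$, $\mathrm{KL}(\nu\|\pi)\ge\nu(B)\ln(1/\pi(B))-\ln2$.

**(F2)** Disjoint groups of coordinates of a regular vector have finite mutual information, since the differential entropies involved are finite. Regularity survives dropping coordinates, conditioning on an event of positive probability, and applying a diffeomorphism defined near the support.

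**(F3)** A bounded Borel set $B\subset\mathbb R^d$ of positive volume contains $d$ vectors whose determinant has modulus at least $4^{-d}\,\mathrm{vol}\,B$. Indeed, choose vectors attaining at least half the supremum of this modulus. By Cramer's rule, every point of $B$ has coordinates in $[-2,2]$ in that basis.

## III. Main Results

For $a\in\mathbb R^p$, put $\theta_{ji}=(\frac12+a_i-a_j)_+$ for $j\neq i$ and $\theta_{ii}=0$. Define

$$f_i(a)=n_i\sum_{j\ne i}n_j\theta_{ji},\qquad \mathcal R=\{\ell:\ \exists a\in\mathbb R^p\text{ with }\ell_i\ge f_i(a)\text{ for all }i\}.$$

The set $\mathcal R$ is the projection of a polyhedron, so it is closed and convex. It is also closed under increasing any coordinate.

### A. The update law

Fix $a$ and a small $\kappa>0$. Adding a constant to $a$, we may assume $a_i\ge0$. Cluster $i$ selects the $n_i$ *pivot rows* of $A_i$ whose minor has largest modulus, breaking ties by a fixed rule. A superscript $\circ$ denotes these rows and $\bullet$ the others. By compactness, $(A_i^\circ)^{-1}$ is uniformly bounded.

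The clusters maintain a public preconditioner $F$. Write

$$F^{-1}A=(I+X)D,$$

where $D=\mathrm{diag}\{D_1,\dots,D_p\}$ and $X$ has zero diagonal blocks. Cluster $i$ can compute $D_i$ and the blocks $X_{ji}$. Below, $c$ is a sufficiently small constant.

*Stage 1.* Each cluster publishes $A_i(A_i^\circ)^{-1}$, rounded to mesh $c\Lambda^{-\kappa}$. These blocks form the initial $F$. Fix an integer $L\ge2\max\theta_{ji}/\kappa$. For $s=1/L,2/L,\dots,1$, cluster $i$ publishes the roundings $\hat X_{ji}$ of $X_{ji}$ to mesh $c\Lambda^{-\kappa-s\theta_{ji}}$. After each such round, $F$ is replaced by $F(I+\hat X)$, and $X,D$ are recomputed.

*Stage 2.* Let $\beta_{ji}$ be block $j$ of $F^{-1}b_i$. Starting from $v(0)=0$, cluster $i$ publishes $y_{ji}(t)$ for $j\ne i$, and all clusters update $v$:

$$y_{ji}(t)=X_{ji}\big(v_i(t)+\beta_{ii}\big)-\beta_{ji}+2^{-t}\Lambda^{a_j}N_{ji}(t),\tag{2a}$$

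$$v_j(t+1)=-\sum_{i\ne j}y_{ji}(t).\tag{2b}$$

The $N_{ji}(t)$ are independent standard Gaussian vectors drawn by cluster $i$. At $t=\lceil2\Lambda\rceil$, the output is $\hat x_i=D_i^{-1}(v_i(t)+\beta_{ii})$.

*Remark 3.1:* A cluster with small $a_i$ reveals few digits of its block in Stage 1. In return, the other clusters must reveal more of theirs.

### B. The privacy law

We state the key lemma in a form that also covers other partitions. Party $i$ holds equations

$$G_i(S_i)z=u_i,\qquad G_i(S_i)=J_i+S_iE_i.\tag{3}$$

The matrices $J_i,E_i$ are public. The matrix $S_i\in\mathbb R^{m_i\times l_i}$ and the vector $u_i$ are functions of $\omega_i$. Let $G(S)$ be the stack of the $G_i(S_i)$, and define blocks $T_{ij}(S)$ by

$$E_iG(S)^{-1}=[T_{i1}\ \cdots\ T_{ip}].$$

We require the following.

**(N1)** Each $(S_i,u_i)$ is regular, and $G(S)$ is invertible on the product $\mathcal S$ of the supports of the $S_i$.

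**(N2)** For each $j$, if $J_iw=0$ and $E_iw=0$ for all $i\ne j$, then $w=0$.

**(N3)** Almost surely, $T_{ij}(S)\ne0$ for all $i\ne j$.

By (N1), $z$ is regular. By (N2), for each $j$ and uniformly on $\mathcal S$,

$$|w|\le C\sum_{i\ne j}\big(|G_i(S_i)w|+|E_iw|\big),\qquad |e_j|\le C\sum_{i\ne j}|T_{ij}e_j|.\tag{4}$$

The second inequality follows from the first by taking $w=G^{-1}\mathrm{col}\{0,\dots,e_j,\dots,0\}$.

Given $S^0\in\mathcal S$ and a Borel subset $B_i$ of the support of $S_i$, set

$$\tilde B_i=\big\{(I+\Delta T_{ii}(S^0))^{-1}\Delta:\ S_i^0+\Delta\in B_i\big\}.$$

Here $\det(I+\Delta T_{ii})$ is the ratio of two values of $\det G$ on $\mathcal S$. The inverse substitution is $\Delta=(I-\alpha T_{ii})^{-1}\alpha$, with $I-\alpha T_{ii}=(I+\Delta T_{ii})^{-1}$. Both substitutions therefore have bounded derivatives. So $\tilde B_i$ is uniformly bounded, and its volume is within a constant factor of $\mathrm{vol}\,B_i$.

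*Lemma 3.2:* Assume (N1)–(N3). Along a sequence $\epsilon\to0$, consider protocols in which each party $i$ estimates $E_iz$ with mean error $O(\epsilon)$, and $\mathrm I(S;\Pi)=O(\ln\Lambda)$. Then there are numbers $\lambda=\Lambda^{1/2-o(1)}$ and $\delta=o(1)$, and a $\sigma$-field $\mathcal F$ determined by $\Pi$ and independent noise, with the following property.

The law of $S$ given $\mathcal F$ is a product $\nu=\nu_1\otimes\dots\otimes\nu_p$. With probability $1-o(1)$, there exist $S^0\in\mathcal S$, Borel sets $B_i$ with $\nu_i(B_i)\ge1-\delta$, and bounded symmetric neighborhoods $\mathcal K_i$ of $0\in\mathbb R^{m_i}$ such that

$$\lambda\,\big(\alpha T_{ij}(S^0)\big)^\top\mathcal K_i\subset\mathcal K_j\qquad\text{for all }i\ne j,\ \alpha\in\tilde B_i.\tag{5}$$

The point $S^0$ can be required to lie in any prescribed Borel set of prior probability $1-o(1)$.

The lemma is proved in Section III-C. It is an uncertainty principle: the changes that two parties can still conceal compose to a contraction by $\lambda^{-2}$, which is about $1/\Lambda$.

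*Theorem 3.3:* Under the assumptions of Section II, a vector $\ell\in\mathbb R^p$ is achievable if and only if $\ell\in\mathcal R$. Moreover,

$$\mathcal I(\epsilon)=\Big(\sum_{i<j}n_in_j+o(1)\Big)\ln\ln\frac1\epsilon.\tag{6}$$

For each $\ell\in\mathcal R$, the update law with suitable parameters is $\epsilon$-accurate and satisfies the stronger bounds

$$\mathrm I(A_i;\Pi,x^*,\omega_{-i})\le(\ell_i+o(1))\ln\Lambda,\qquad \mathrm I(x^*;\Pi)\le C.\tag{7}$$

*Proof:* There are three steps:

1) We bound the error and leakage of the update law.
2) We put the clustered problem in the form (3).
3) We convert (5) into a lower bound for each cluster.

**Step 1.** Choose $a$ with $f_i(a)\le\ell_i$ for all $i$. Constants in this step may depend on $a$ and $\kappa$. Since $\theta_{ji}\le\theta_{jl}+\theta_{li}$, the norm

$$\|Z\|_s=\max_i\sum_j\Lambda^{s\theta_{ji}}|Z_{ji}|$$

on block matrices is submultiplicative. The first publication gives $\|X\|_0\le\Lambda^{-\kappa}$.

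Suppose $\|X\|_{s-1/L}\le\Lambda^{-\kappa}$ before round $s$. Then $\|X\|_s\le\Lambda^{-\kappa/2}$ and $\|X-\hat X\|_s\le\frac14\Lambda^{-\kappa}$. Hence $R=(I+\hat X)^{-1}(X-\hat X)$ has $\|R\|_s\le\frac13\Lambda^{-\kappa}$. Split $R$ into its block diagonal and off-diagonal parts. The new $X$ is $R_{\rm off}(I+R_{\rm diag})^{-1}$, so it satisfies $\|X\|_s\le\Lambda^{-\kappa}$.

Thus $F$, $D$ and their inverses stay bounded, and Stage 1 ends with

$$|X_{ji}|\le\Lambda^{-1/2+a_j-a_i}.\tag{8}$$

In each round, an entry of $\hat X_{ji}$ has at most $C\Lambda^{\theta_{ji}/L}$ possible values. The Stage 1 messages of cluster $i$ therefore have entropy at most

$$(f_i(a)+nn_i\kappa)\ln\Lambda+C.\tag{9}$$

Let $v_i^*=D_ix_i^*-\beta_{ii}$ and $y_{ji}^*=X_{ji}(v_i^*+\beta_{ii})-\beta_{ji}$. These are the blocks of $F^{-1}r_i$, so conservation gives $v_j^*=-\sum_{i\ne j}y_{ji}^*$. Put

$$\chi_t=\max_i\Lambda^{-a_i}\big(\mathbb E|v_i(t)-v_i^*|^2\big)^{1/2}.$$

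Then $\chi_0\le C$, and (2) and (8) give $\chi_{t+1}\le p\Lambda^{-1/2}\chi_t+C2^{-t}$. Hence $\chi_t\le C2^{-t}$. As $2\ln2>1$, the output is $\epsilon$-accurate.

Now let $W=(x^*,\omega_{-i})$. The vector $(A,b_{-i},x^*)$ is regular, so $\mathrm I(A_i;W)\le C$ by (F2). Expand $\mathrm I(A_i;\Pi\mid W)$ by the chain rule. Messages of other clusters contribute zero, and Stage 1 contributes at most (9).

For Stage 2, note that $W$ determines all the residuals, and hence, with $F$, the vectors $y_{ji}^*$. The information in (2a) is at most its mean relative entropy with respect to a Gaussian of mean $y_{ji}^*$ and the same noise covariance. By (8), this is

$$\sum_{j\ne i}\frac{\mathbb E|X_{ji}(v_i(t)-v_i^*)|^2}{2\cdot4^{-t}\Lambda^{2a_j}}\le\frac C\Lambda.$$

All of Stage 2 therefore contributes $O(1)$. Letting $\kappa\to0$ sufficiently slowly proves the first bound in (7).

Finally, put $S_i=-A_i^\bullet(A_i^\circ)^{-1}$. The transcript depends on the data only through the pivot choices, $S$ and $r$. Given the pivots, $(x^*,S,r_1,\dots,r_{p-1})$ is regular. So (F2) gives the second bound in (7), with a constant independent of $a$ and $\kappa$.

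**Step 2.** For the converse, take any $\epsilon$-accurate protocols with $\mathrm I(A;\Pi)=O(\ln\Lambda)$. Condition on a choice of pivots that has positive probability. This preserves independence and regularity, and multiplies the mean error by at most a constant.

Let $z=(r_1,\dots,r_p)$, in orthonormal coordinates on the subspace $\sum_ir_i=0$. Eliminating $x_i^*$ gives

$$r_i^\bullet+S_ir_i^\circ=-b_i^\bullet-S_ib_i^\circ=:u_i.$$

This is (3), with $J_iz=r_i^\bullet$, $E_iz=r_i^\circ$, $m_i=n-n_i$ and $l_i=n_i$. The matrix $G$ is square. If $Gz=0$, then every $r_i$ lies in $\mathrm{Im}\,A_i$, and nonsingularity of $A$ forces $z=0$. Together with (F2), this proves (N1). Conservation gives (N2).

For each $i$, the stack of the blocks $T_{ji}$, $j\ne i$, is square. By (4) it has a uniformly bounded inverse. So each such $T_{ji}$ is surjective, and (N3) holds. Cluster $i$ estimates $E_iz$ by $A_i^\circ\hat x_i-b_i^\circ$. Lemma 3.2 therefore applies.

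**Step 3.** On the event supplied by the lemma, evaluate all $T_{ij}$ at $S^0$ and define

$$\mathcal L_j=\{y\in\mathbb R^{n_j}:\ T_{jl}^\top y\in\mathcal K_l\text{ for all }l\ne j\}.$$

These are bounded symmetric neighborhoods of zero. By (5),

$$\lambda(T_{ji}\alpha)^\top\mathcal L_j\subset\mathcal L_i\qquad(j\ne i,\ \alpha\in\tilde B_i).$$

By John's theorem [16], the closed convex hull of $\mathcal L_j$ lies between a centered ellipsoid and its dilation by $\sqrt{n_j}$. Let $s_{j1},\dots,s_{jn_j}$ be the semi-axes of this ellipsoid. In the principal axes, entry $(k,l)$ of $T_{ji}\alpha$ has modulus at most

$$C\min\{1,\ s_{il}/(\lambda s_{jk})\}.$$

The map $\alpha\mapsto(T_{ji}\alpha)_{j\ne i}$ is a linear bijection with bounded inverse. Put $a_i=-(2n_i\ln\lambda)^{-1}\sum_l\ln s_{il}$. Multiplying the entrywise bounds and using convexity of $t_+$ gives

$$\ln\frac1{\mathrm{vol}\,B_i}\ge\sum_{j\ne i}\sum_{k,l}(\ln\lambda+\ln s_{jk}-\ln s_{il})_+-C\ \ge\ 2f_i(a)\ln\lambda-C.$$

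Let $\pi_i$ be the prior law of $S_i$. By (F1), the nonnegative random vector with entries

$$\frac{\mathrm{KL}(\nu_i\|\pi_i)+C}{2(1-\delta)\ln\lambda}$$

lies in $\mathcal R$ with probability $1-o(1)$. Its conditional mean on that event lies in $\mathcal R$ by convexity. Also $\mathbb E\,\mathrm{KL}(\nu_i\|\pi_i)\le\mathrm I(A_i;\Pi)$. Hence

$$\left(\frac{\mathrm I(A_i;\Pi)+C}{(1-o(1))\ln\Lambda}\right)_{i=1}^p\in\mathcal R.\tag{10}$$

Average (10) over the finitely many pivot choices. Conditioning on the pivots increases mutual information by at most their entropy, so (10) also holds unconditionally. Since $\mathcal R$ is closed, every achievable $\ell$ belongs to it.

Lastly, $(\frac12+t)_++(\frac12-t)_+\ge1$, with equality at $t=0$. The minimum of $\sum_i\ell_i$ over $\mathcal R$ is thus $\sum_{i<j}n_in_j$. Together with (1), (7) and (10), this proves (6). ■

*Remark 3.4:* The theorem applies to the continuous-time algorithm of [1], with initial states chosen locally. Its signals are entire functions of time. At time zero, the $k$th derivative of a cluster's outgoing signal depends only on $\omega_i$ and on lower derivatives of incoming signals. These derivatives form a protocol of error zero, and observing any time interval determines them. By (6), such an observation carries infinite information about $A$.

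### C. Proof of Lemma 3.2

We compare the transcript with successive groups of digits of $z$. Some group must reveal little about $S$, and at that scale independence forces (5). Set

$$M=\big\lceil e^{(\ln\Lambda)^2}\big\rceil,\qquad K=\Big\lfloor\frac{\Lambda}{6\ln M}\Big\rfloor,\qquad \eta=\frac{\ln\Lambda}{\sqrt K}=\Lambda^{-1/2+o(1)}.$$

For $0\le k\le K$, let $Y_k$ be the cell containing $z$ in the standard grid of mesh $M^{-6k}$. These grids are nested, and $M^{-6K}\ge\epsilon$. Put $\rho_k=M^{2-6k}$.

**Step 1: The transcript locates $z$.** Party $i$ can estimate both $E_iz$ and $J_iz=u_i-S_iE_iz$. By (N2), for each $j$ some function of $(\omega_{-j},\Pi)$ estimates $z$ with mean error $O(\epsilon)$. Resampling $\omega_j$ from its law given $\Pi$ preserves the joint law and leaves this estimate unchanged. It therefore moves $z$ by $O(\epsilon)$ in mean.

Resampling the parties one at a time gives $\mathbb E|z-z'|=O(\epsilon)$, where $z'$ is a conditionally independent copy of $z$ given $\Pi$. Hence the integer offset between $Y_K$ and the cell of $\mathbb E[z\mid\Pi]$ has bounded mean norm, and so bounded entropy. Thus

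$$\mathrm I(S;\Pi,Y_K)\le\mathrm I(S;\Pi)+\mathrm H(Y_K\mid\Pi)=O(\ln\Lambda).\tag{11}$$

**Step 2: Choice of a time and a scale.** Encode each message injectively and measurably as a number $y_t\in[0,1]$. Reveal it gradually through $R_s=sy_t+W_s$, $0\le s<\infty$, using a fresh independent Brownian motion $W$. Reparametrize this observation to occupy the time interval $[t-1,t)$. Let $(\mathcal F_\tau)_{0\le\tau\le\infty}$ be the resulting completed filtration. At time $t$ the message $y_t$ is known, and $\mathcal F_\infty$ is generated by $\Pi$ and independent noise.

During this interval the posterior is reweighted by $\exp(y_tR_s-sy_t^2/2)$. This factor is continuous in $s$ and involves only the sender's $\omega_i$. Martingale convergence gives continuity at integer times and at infinity. So the posterior of $((S_i,u_i))_i$ is almost surely a weakly continuous path of product measures. By optional stopping, its value at a stopping time is the conditional law at that time.

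For a law $P$, define its spread by

$$\Phi(P)=\iint\min\{1,|w-w'|\}\,dP(w)\,dP(w').$$

For $1\le k\le K$, let $\tau_k$ be the first time the posterior of $z/\rho_k$ has spread at most $1/4$, or $\infty$ if there is none. These stopping times are nondecreasing in $k$. The initial spread tends to one, because $z$ has a density. The expected final spread is $O(\epsilon/\rho_k)=O(M^{-2})$. By continuity, the spread at $\tau_k$ equals $1/4$ with probability $1-o(1)$, uniformly in $k$.

The chain rule and (11) give

$$\sum_{k=1}^K\mathrm I(S;Y_k\mid\mathcal F_{\tau_k},Y_{k-1})\le\mathrm I(S;\mathcal F_\infty,Y_K)=O(\ln\Lambda).$$

Fix an index $k$ with the smallest term, and put $\mathcal F=\mathcal F_{\tau_k}$ and $\rho=\rho_k$. Then

$$\mathrm I(S;Y_k\mid\mathcal F,Y_{k-1})=o(\eta^2).\tag{12}$$

When the spread is $1/4$, some open ball of radius $\rho$ has posterior mass at least $3/4$. Let $z_0$ be the first rational point whose ball of radius $\rho$ has mass above $1/2$. On the exceptional event put $z_0=0$. Define

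$$w=(z-z_0)/\rho,\qquad e_i=G_i(S_i)w=(u_i-G_i(S_i)z_0)/\rho.$$

Given $\mathcal F$, the pairs $(S_i,e_i)$ are independent.

**Step 3: Little mass lies far from $z_0$.** We claim that

$$\Pr\big(\max_j|e_j|>M\big)=o(1).\tag{13}$$

When the spread is $1/4$, all $|e_i|$ are at most a constant $C_0$ with conditional probability at least $1/2$. Independence then gives

$$\Pr(|e_j|>M\mid\mathcal F)\le2\Pr\big(|e_j|>M,\ |e_i|\le C_0\ \forall i\ne j\mid\mathcal F\big).$$

On the event on the right, $|w|\ge cM$. By (4), some $i\ne j$ has $|E_iw|\ge cM$ and $|G_i(S_i)w|\le C_0$.

Define $\hat w$ like $w$, with $z$ replaced by the center of $Y_K$. Then $|\hat w-w|\le CM^{-2}$, so $S$ lies in the set

$$\{S'\in\mathcal S:\ \text{for some }i,\ |E_i\hat w|\ge cM\text{ and }|J_i\hat w+S_i'E_i\hat w|\le C\}.$$

This set is determined by $(\mathcal F,Y_K)$. It is covered by $p$ slabs of width $C/M$, so its prior probability is at most $C/M$. By (F1) and (11), $S$ belongs to it with probability $O(\ln\Lambda/\ln M)=o(1)$. This proves (13).

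**Step 4: Good parameters.** Given $\mathcal F$, let $\bar P$ be the law of $w$, and fix versions $\mu_{i,S_i}$ of the law of $e_i$ given $S_i$. For $S\in\mathcal S$, let $P_S$ be the law of $G(S)^{-1}e$ when $e$ has law $\bigotimes_i\mu_{i,S_i}$. This is a version of the law of $w$ given $(\mathcal F,S)$.

Let $Q$ be the cell of grid $k-1$ containing $z_0$, expressed in the coordinate $w$. It has side $M^4$, and its subcells in grid $k$ have side $M^{-2}$. Let $\gamma_S$ and $\bar\gamma$ be the vectors of subcell probabilities under $P_S(\cdot\mid Q)$ and $\bar P(\cdot\mid Q)$. Write $\pi$ for the prior law of $S$.

With probability $1-o(1)$,

$$\Phi(\bar P)=\tfrac14,\quad Q\supset\{|w|\le M^3\},\quad\bar P(Q)\ge0.99,\quad\mathrm{KL}(\nu\|\pi)\le(\ln\Lambda)^{3/2}.\tag{14}$$

For the second and third claims, regularity shows that $z$ is within $2M^3\rho$ of a boundary of grid $k-1$ with probability $O(1/M)$. Combine this with (13) and Markov's inequality. The last claim follows from (11) and Markov's inequality.

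Call $S$ *good* if it lies in the set prescribed in the lemma and satisfies

$$P_S\big(|G_i(S_i)w|\le M\ \forall i\big)\ge0.99,\qquad\big|\sqrt{\gamma_S}-\sqrt{\bar\gamma}\big|\le\eta,\qquad\min_{i\ne j}|T_{ij}(S)|\ge\frac1{\ln\Lambda},$$

with square roots taken entrywise. Each condition holds with probability $1-o(1)$. The first follows from (13), and the third from (N3). For the second, the left side of (12) is at least

$$\mathbb E\big[P_S(Q)\,\mathrm{KL}(\gamma_S\|\bar\gamma)\big]\ge\mathbb E\big[P_S(Q)\,|\sqrt{\gamma_S}-\sqrt{\bar\gamma}|^2\big],$$

and $P_S(Q)\ge0.99$ under (14) and the first condition.

Thus there is a deterministic $\delta=o(1)$ such that, with probability $1-o(1)$, (14) holds and the good set has $\nu$-measure at least $1-\delta/(2p)$. Fix such an outcome. Since $\nu$ is a product, Fubini's theorem gives a good $S^0$ for which every section

$$B_i=\{S_i':\ (S_i',S^0_{-i})\text{ is good}\}$$

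has $\nu_i(B_i)\ge1-\delta$. By (F1) and the last bound in (14),

$$\mathrm{vol}\,\tilde B_i\ge M^{-1/10}.\tag{15}$$

From now on, $T_{ij}=T_{ij}(S^0)$, $\mu_i=\mu_{i,S_i^0}$, and $e=G(S^0)w$.

**Step 5: Comparison of characteristic functions.** Let $\psi(v)=\min\{1,(2-|v|/M)_+\}$, and let $\mu_j'$ be the probability measure proportional to $\psi\mu_j$. For independent $U,U'$ with law $\mu_j'$, define $q_j\ge0$ by

$$q_j(\xi)^2=1-\big|\mathbb E\exp(\mathrm i\,\xi^\top U)\big|^2=\tfrac12\mathbb E\big|1-\exp(\mathrm i\,\xi^\top(U-U'))\big|^2.$$

The function $q_j$ is continuous and even. It is subadditive by Minkowski's inequality. We show that, for $j\ne i$ and $\alpha\in\tilde B_i$,

$$q_i(\xi)\le\tfrac12,\ \ |\xi|\le M\quad\Longrightarrow\quad q_j\big((\alpha T_{ij})^\top\xi\big)\le C\eta.\tag{16}$$

Let $\alpha$ arise from $S_i'=S_i^0+\Delta$, put $S'=(S_i',S^0_{-i})$, and set $h=\sum_{j\ne i}\alpha T_{ij}e_j$. Then

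$$G_i(S_i')w=(I+\Delta T_{ii})(e_i+h).$$

So $e_i+h$ is independent of $e_{-i}$ under $P_{S'}$, whereas $e_i$ is independent of $e_{-i}$ under $P_{S^0}$. The law of $e_{-i}$ is the same in both cases.

Let $\zeta$ be the mean of $\exp(-\mathrm i\,\xi^\top h)$ under $\bigotimes_{j\ne i}\mu_j'$, and put $\sigma=(1-|\zeta|^2)^{1/2}$. Consider the test function

$$\phi(w)=\psi\Big(\frac{e_i+h}M\Big)\exp\big(\mathrm i\,\xi^\top(e_i+h)\big)\,\big(\exp(-\mathrm i\,\xi^\top h)-\zeta\big)\prod_{j\ne i}\psi(e_j).$$

It is supported where $|w|\le CM^2$, hence inside $Q$. Its Lipschitz constant is at most $CM$, so it varies by at most $C/M$ on each subcell. Its $L^2$ norm is at most $\sigma$ under both laws. Independence and the choice of $\zeta$ give $\int\phi\,dP_{S'}=0$.

For probability vectors $\gamma,\gamma'$ and any $g$, the Cauchy–Schwarz inequality gives

$$\Big|\sum g\,(\gamma-\gamma')\Big|\le\big|\sqrt\gamma-\sqrt{\gamma'}\big|\,\big(\|g\|_{L^2(\gamma)}+\|g\|_{L^2(\gamma')}\big).$$

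Apply this to $\gamma_{S^0}$, $\gamma_{S'}$ and the values of $\phi$ at subcell centers. Both parameters are good, so

$$\Big|\int\phi\,dP_{S^0}\Big|\le C\eta\sigma+C/M.\tag{17}$$

We now evaluate the same integral directly. Where $\prod_{j\ne i}\psi(e_j)\ne0$ we have $|h|\le CM$. Replacing $\psi((e_i+h)/M)$ by $\psi(e_i/M)$ therefore changes the integral by at most $C/M$. The modified integral factors as

$$\Big(\int\psi(e_i/M)\exp(\mathrm i\,\xi^\top e_i)\,d\mu_i\Big)\Big(\prod_{j\ne i}\int\psi\,d\mu_j\Big)\sigma^2.$$

Since $q_i(\xi)\le\frac12$, the first factor has modulus at least $0.99\cdot\sqrt3/2-0.01$. The second is at least $0.99$. So (17) yields $\sigma^2\le C\eta\sigma+C/M$. As $1/M\le\eta^2$, we get $\sigma\le C\eta$. Finally,

$$1-\sigma^2=\prod_{j\ne i}\Big(1-q_j\big((\alpha T_{ij})^\top\xi\big)^2\Big),$$

which proves (16).

**Step 6: The sets $\mathcal K_i$.** Define

$$\mathcal K_i=\{\xi:\ q_i(t\xi)\le\tfrac12\text{ for all }t\in[-1,1]\}.$$

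These are symmetric, star-shaped neighborhoods of zero. We claim that they lie in the open ball of radius $M$.

By (15), (F3) and Cramer's rule, every $m_i\times l_i$ matrix of norm at most $cM^{-1/10}$ is a combination of $m_il_i$ elements of $\tilde B_i$ with coefficients in $[-1,1]$. Let $\xi\in\mathcal K_i$ with $0<|\xi|\le M$, and expand the matrix $\xi y^\top/|\xi|^2$ in this way. Absorbing each coefficient into $\xi$, we obtain from (16) and subadditivity

$$q_j(T_{ij}^\top y)\le C\eta\qquad\text{for }j\ne i,\ |y|\le cM^{-1/10}|\xi|.\tag{18}$$

Suppose some $\mathcal K_i$ contains a vector of length $M$. By (18) and $|T_{ij}|\ge1/\ln\Lambda$, every $\mathcal K_j$ then contains a vector of length $M^{1/2}$. Applying (18) again gives $q_j(T_{ij}^\top y)\le C\eta$ for all pairs $i\ne j$ and all $|y|\le cM^{2/5}$.

By the second inequality in (4), every $\xi$ in the unit ball of $\mathbb R^{m_j}$ equals $\sum_{i\ne j}T_{ij}^\top y_i$ with $|y_i|\le C$. Hence $q_j\le C\eta$ on that ball, for every $j$. Since

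$$\min\{1,|v|^2\}\le C\int_{|\xi|\le1}(1-\cos\xi^\top v)\,d\xi,$$

the law of $G(S^0)^{-1}e$ under $\bigotimes_j\mu_j'$ has spread $O(\eta)$.

Pass from this law to $P_{S^0}$, then to $P_{S^0}(\cdot\mid Q)$, then to $\bar P(\cdot\mid Q)$, and then to $\bar P$. The first, second and fourth passages have total variation at most $0.01$, so each changes the spread by at most $0.02$. The third changes it by $O(\eta+M^{-2})$, because $S^0$ is good. Thus $\Phi(\bar P)\le0.06+o(1)$, contradicting (14). This proves the claim.

Now (16) applies to every $\xi\in\mathcal K_i$. With its constant $C$, take $\lambda=\lfloor1/(2C\eta)\rfloor=\Lambda^{1/2-o(1)}$. For $|t|\le1$, subadditivity gives

$$q_j\big(t\lambda(\alpha T_{ij})^\top\xi\big)\le\lambda\,q_j\big((\alpha T_{ij})^\top t\xi\big)\le\tfrac12.$$

This is (5). ■

## IV. Other Partitions and an Example

We keep the assumptions of Section II: independent regular data, $A$ nonsingular throughout the support, independent seeds, and an eavesdropper on all links between parties.

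*Theorem 4.1:* (a) Suppose each of $p\ge2$ parties holds $n_i\ge1$ rows of $[A\ b]$ and must estimate $x^*$ with mean error $\epsilon$. Then (6) holds.

(b) Suppose $A$ is cut into a $q\times q$ grid of equal square blocks, $q\ge2$. Each party holds one block and an additive share of the corresponding block of $b$. It must estimate, with mean error $\epsilon$, the part of $x^*$ that its block multiplies. Then

$$\mathcal I(\epsilon)=\big(n^2/2+o(1)\big)\ln\ln(1/\epsilon).$$

*Proof:* **Step 1.** We put both problems in the form (3), with $d=\sum_im_il_i$. We also find constants $c_{ij}$ for which the bilinear form

$$\mathcal H(\alpha,\alpha')=\sum_{i\ne j}c_{ij}\operatorname{tr}(\alpha_iT_{ij}\alpha_j'T_{ji})$$

on $\mathbb R^d$ is almost surely nondegenerate.

In (a), use pivot columns in place of pivot rows, and condition on them at a cost of $O(1)$. After multiplication by the inverse pivot block, the equations of party $i$ read $x^\circ+S_ix^\bullet=u_i$. Take $z=x^*$. Conditions (N1) and (N2) are immediate, and $d=2\sum_{i<j}n_in_j$.

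The block row $(T_{ij})_{j\ne i}$ is square. It is injective, because $G_iw=0$ and $E_iw=0$ imply $w=0$. So (N3) holds, and $\alpha\mapsto(\alpha_iT_{ij})_{i\ne j}$ is a bijection onto the matrices $Z$ with zero diagonal blocks. With $c_{ij}=1$, the form becomes $\operatorname{tr}(ZZ')$, which is nondegenerate.

In (b), let $S_i$ be the block of party $i$, let $u_i$ be its share of $b$, and let $E_iz$ be its part of $x^*$. Let $z$ consist of $x^*$ and the residuals $r_i=S_iE_iz-u_i$, which sum to zero along each block row. Put $J_iz=-r_i$. Then $d=n^2$ and $G$ is square. Summing along block rows shows that $G$ is invertible, so (N1) holds. Condition (N2) follows from conservation and $q\ge2$.

Each $T_{ij}$ is a square block of $A^{-1}$, hence almost surely invertible, which gives (N3). Order the parties cyclically, and take $c_{ij}=1$ if $j$ follows $i$ and $c_{ij}=0$ otherwise. Then $\mathcal H$ is nondegenerate.

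**Step 2.** For the lower bound, we may assume $\mathrm I(A;\Pi)=O(\ln\Lambda)$. Apply Lemma 3.2, requiring $|\det\mathcal H|\ge1/\ln\Lambda$ at $S^0$. Let $\alpha,\alpha'\in\tilde B=\prod_i\tilde B_i$.

By (5), the matrix $\lambda^2(\alpha_iT_{ij}\alpha_j'T_{ji})^\top$ maps the bounded neighborhood $\mathcal K_i$ into itself. Its spectral radius is therefore at most one, and $|\mathcal H(\alpha,\alpha')|\le C\lambda^{-2}$. Taking the Gram determinant of $\mathcal H$ on the vectors from (F3) gives

$$(\mathrm{vol}\,\tilde B)^2\,|\det\mathcal H|\le C\lambda^{-2d}.$$

So $\prod_iB_i$ has posterior mass $1-o(1)$ and prior mass at most $\Lambda^{-d/2+o(1)}$. By (F1), $\mathrm I(A;\Pi)\ge(d/2-o(1))\ln\Lambda$.

**Step 3.** For the upper bound, the parties publish their pivots, if any, and $S$ rounded to mesh $\Lambda^{-1/2}$. This has entropy at most $\frac d2\ln\Lambda+C$. It gives a public matrix $\hat G$ with $|\hat G-G|\le C\Lambda^{-1/2}$. Starting from $z(0)=0$, they publish their blocks of $y(t)$ and update:

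$$y(t)=u-Gz(t)+2^{-t}N(t),\qquad z(t+1)=z(t)+\hat G^{-1}y(t),$$

where the $N(t)$ are independent standard Gaussian vectors. Since

$$z-z(t+1)=\hat G^{-1}\big((\hat G-G)(z-z(t))-2^{-t}N(t)\big),$$

we have $\mathbb E|z-z(t)|^2\le C4^{-t}$, and $\lceil2\Lambda\rceil$ rounds suffice.

Given $z$ and the past, compare $y(t)$ with the Gaussian of mean $\hat G(z-z(t))$ and covariance $4^{-t}I$. The mean relative entropy is at most $C/\Lambda$. Also $\mathrm I(A;z)\le C$ by (F2). The chain rule gives $\mathrm I(A;\Pi)\le\frac d2\ln\Lambda+C$. ■

As an example, take the column sizes $(2,2,1)$ used in the simulations of [1], with random data as in Section II. The least total leakage has coefficient $8$. The choice $a=0$ divides it as $(3,3,2)$. The choice $a=(\frac12,\frac12,0)$ divides it as $(4,4,0)$, protecting the third cluster at no cost to the total.

No achievable vector has two zero entries, since $\theta_{ij}+\theta_{ji}\ge1$. If each of the 25 entries instead belongs to a separate agent and all links are read, the coefficient is $12.5$.

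## V. Conclusions

For independent regular data and without shared keys, solving a nonsingular linear equation over exposed links costs a doubly logarithmic amount of information about its matrix. We have found the leading constant for three partitions, and the full leakage region for clusters holding block columns.

The results are asymptotic in accuracy at fixed dimension, and the lower bound uses the density assumption. The optimal update law stores an $n\times n$ public preconditioner, so it is not economical in memory. Bounds uniform in $n$, optimal privacy with small local states, and least-squares problems are left open.
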